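\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sync}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbx}{\bar{\mathbf{x}}}
\newcommand{\bxs}{\mathbf{x}^\star}
\newcommand{\tsigma}{\tilde{\sigma}}
\newcommand{\Kl}{K_{\mathrm{loc}}}
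\newcommand{\Ka}{K_{\mathrm{avg}}}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title{Local MixVR Revisited: A Short Proof of\\ Sample-Independent Communication Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local MixVR attains the optimal statistical rate of smooth stochastic convex optimization with a number of communication rounds that depends only on the number of workers.
Its original analysis uses nine lemmas, including an online-to-batch conversion and a regret bound, and solves two nested systems of implicit inequalities.
In this paper, we prove the same theorem with two short lemmas and one induction.
The proof tracks the square root of a classical potential.
Neither synchronization nor an exact gradient step increases this quantity, and the error of the gradient estimator enters through a single triangle inequality.
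We keep the algorithm and its stepsize, and lose nothing in the constants.
The argument also admits larger stepsizes and requires convexity only of the expected loss.
\end{abstract}

\section{Introduction}
Suppose that $M$ workers minimize a smooth convex loss over $R$ communication rounds, each worker drawing $K$ samples per round.
With $N=MKR$ samples in total, the best possible excess loss is of order $1/\sqrt{N}$, and one would like to reach it with few rounds.
The guarantee of Minibatch SGD does so with order $N^{1/2}$ rounds, and that of its accelerated version with order $N^{1/4}$ \citep{dekel2012,lan2012}.
Local SGD \citep{stich2019} updates the models between synchronizations, but the models then drift apart, and the number of rounds it needs still grows with $N$ \citep{glasgow2022}.

\citet{dahan2026} proposed Local MixVR, which combines local steps with variance reduction.
Their main theorem bounds its expected excess loss by
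\[
\mathcal{O}\left(\frac{LD_1^2}{KR}+\frac{\tsigma D_1}{K^{1/2}R}+\frac{\tsigma D_1}{\sqrt{MKR}}\right),
\]
where $L$ is the smoothness constant, $D_1$ is the initial distance to a minimizer, and $\tsigma$ measures the noise.
All three terms are $\mathcal{O}(1/\sqrt N)$ once $R\ge M$, however large $N$ is.

The proof has to deal with a circular dependence.
The error of the gradient estimator is small when the iterates stay near the minimizer, and the iterates stay near the minimizer when this error is small.
In addition, the estimator is conditionally biased, so its error cannot be removed from inner products by taking expectations.
The original analysis splits these inner products by Young's inequality.
This bounds each distance by a sum of other distances, and then each error by a sum of other errors.
Both systems have to be solved, and several of the estimates are carried out separately for three kinds of steps.

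In this work, we give a direct proof based on three observations (see Table~\ref{tab:comparison}):
\begin{itemize}
\item \textbf{Synchronization is a projection:} it increases neither distances nor losses, so one recursion covers every step.
\item \textbf{Errors add to a square root:} a single quantity controls both the loss and the distance to the minimizer. It grows by at most the norm of the error in the update, whether or not this error is biased.
\item \textbf{Variance is counted per sample:} a step that draws $b$ samples adds $\mathcal{O}(b\tsigma^2)$ to the variance of the weighted estimator. Bounding its error therefore amounts to counting samples.
\end{itemize}

\begin{table}[t]
\centering
\caption{\small The two proofs. Lemma numbers in the middle column refer to \citet{dahan2026}.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.8cm}p{6.5cm}p{4.1cm}}
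\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Synchronization & Separate cases for three kinds of steps (C.3, E.1, 2.1); telescoping round by round (D.1) & One projection\\
Loss and distance & Online-to-batch conversion (C.3); regret bound (D.1); Young's inequality and a first implicit system (D.2, C.1) & One triangle inequality for a potential (Lemma~\ref{lem:potential})\\
Estimator error & Drift bound (D.3); martingale decomposition (E.1); separate sums for each source of noise (2.1) & The same martingale, with one bound per sample (Lemma~\ref{lem:noise})\\
Circular dependence & A second implicit system (2.1, C.1) & Induction on $t$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Contributions:}
\begin{itemize}
\item \textbf{A Short, Self-Contained Proof.}
We prove the main theorem of \citet{dahan2026} for the same algorithm, parameters and output, and for all $M,K,R\ge1$ (Theorem~\ref{thm:main}).
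The proof uses no regret analysis, solves no implicit inequality, and invokes no result from earlier papers.
\item \textbf{A Slightly Stronger Statement.}
The same argument relaxes the stepsize restriction $\eta\le1/(8LT)$ to $\eta\le1/(LT)$, where $T$ is the number of iterations.
The individual losses need not be convex, and need only be smooth in mean square.
\end{itemize}

\paragraph{Related Work.}
The algorithm and its rate are due to \citet{dahan2026}, whose proof is the only earlier one known to us.
Their method builds on $\mu^2$-SGD \citep{dahan2025}, which evaluates the STORM estimator \citep{cutkosky2019storm} at Anytime averages \citep{cutkosky2019anytime}.
We retain two ideas from this line of work: the weighted estimator error is a sum of martingale differences \citep{dahan2025,dahan2026}, and the minibatch at a synchronization step compensates for the drift of the preceding round \citep{dahan2026}.

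Our other tools also have precedents.
For a single worker, the square of our potential is, up to scaling, the one that \citet[Theorem~7]{taylor2019} use for primal averaging with unbiased gradients; see also the analysis of the heavy-ball method by \citet{sebbouh2021}.
Bounds in which gradient errors are added to the initial distance before squaring are familiar from inexact gradient methods \citep{schmidt2011}.
\citet[Lemma~5]{jiang2026} handle the bias of STORM by a triangle inequality in mean square, in order to compare two trajectories on one machine.
Writing synchronization as an averaging operator is standard \citep{koloskova2020,wang2021}.
Our contribution is to show that these tools together replace most of the original analysis.

\paragraph{Settings.}
The objective is $f(\bx):=\E_{\bz\sim\D}[f(\bx;\bz)]$ for $\bx\in\reals^d$.
The workers start from a common point $\bx_1$, draw independent samples from $\D$, and compute gradients satisfying $\E\nabla f(\bx;\bz)=\nabla f(\bx)$.

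\paragraph{Assumptions.}
The following conditions hold throughout, for all $\bx,\by\in\reals^d$.

\smallskip
\noindent\textbf{Convexity and Smoothness:} $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum at a point $\bxs$. We write $D_1:=\norm{\bx_1-\bxs}$ and exclude the trivial case $D_1=0$.

\smallskip
\noindent\textbf{Bounded Variance:}
\begin{equation}\label{eq:variance}
\E\norm{\nabla f(\bx;\bz)-\nabla f(\bx)}^2\le\sigma^2 .
\end{equation}
\textbf{Bounded Smoothness Variance:}
\begin{equation}\label{eq:sigmal}
\E\norm{(\nabla f(\bx;\bz)-\nabla f(\bx))-(\nabla f(\by;\bz)-\nabla f(\by))}^2\le\sigma_L^2\norm{\bx-\by}^2 .
\end{equation}
The constants $\sigma>0$ and $\sigma_L\ge0$ have the same meaning as in \citet{dahan2026}.
That paper assumes \eqref{eq:variance}, the existence of $\bxs$, and that every $f(\cdot;\bz)$ is convex and $L$-smooth.
Our conditions follow, with some $\sigma_L\le L$, because a variance is at most the corresponding second moment.

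\paragraph{Notation.}
Bold letters denote vectors, which carry the Euclidean norm.
For a minibatch $\B$, we write $\nabla f(\bx;\B)$ for the mean of $\nabla f(\bx;\bz)$ over $\bz\in\B$.

\section{Local MixVR}\label{sec:main}
A round of Local MixVR consists of $\Kl$ local steps, each using one sample per worker, followed by a synchronization step using $\Ka$ samples per worker.
We fix the parameters of the original theorem, in which the mixing ratio is $\alpha=\frac12$:
\begin{equation}\label{eq:parameters}
\Kl=\lfloor K/2\rfloor,\qquad \Ka=\lceil K/2\rceil,\qquad
\beta_t=\frac1t,\qquad\gamma_t=\frac{2}{t+2},\qquad\eta_t=t\eta .
\end{equation}
There are $T=R(\Kl+1)$ steps, and the set $\Sync$ of synchronization steps consists of the positive multiples of $\Kl+1$.
The batch size at step $t$ is $b_t=\Ka$ if $t\in\Sync$, and $b_t=1$ otherwise.
Algorithm~\ref{alg:mixvr} is Algorithm~3 of \citet{dahan2026}, with its two subroutines written into a single loop.

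\begin{algorithm}[t]
\caption{Local MixVR \citep{dahan2026}}
\label{alg:mixvr}
\begin{algorithmic}[1]
\small
\State \textbf{Initialize:} $\bx_1\up i=\bbx_1\up i=\bbx_0\up i=\bx_1$ and $\bd_0\up i=\mathbf 0$ for $i=1,\dots,M$
\For{$t=1,\dots,T$, on all workers $i$ in parallel}
\State \textbf{if} $t\in\Sync$, replace $\bx_t\up i$ and $\bbx_t\up i$ by their means over the workers
\State Draw a fresh minibatch $\B_t\up i$ of $b_t$ samples
\State $\bd_t\up i\gets\nabla f(\bbx_t\up i;\B_t\up i)+(1-\beta_t)\big(\bd_{t-1}\up i-\nabla f(\bbx_{t-1}\up i;\B_t\up i)\big)$
\State \textbf{if} $t\in\Sync$, replace $\bd_t\up i$ by its mean over the workers
\State $\bx_{t+1}\up i\gets\bx_t\up i-\eta_t\bd_t\up i,\qquad \bbx_{t+1}\up i\gets\gamma_t\bx_{t+1}\up i+(1-\gamma_t)\bbx_t\up i$
\EndFor
\State \textbf{return} $\bbx_T$, the common value of the $\bbx_T\up i$
\end{algorithmic}
\end{algorithm}

We now describe the three components of the analysis.
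After a translation, we may assume that $\bxs=\mathbf 0$ and $f(\bxs)=0$.

\paragraph{I. Synchronization as a Projection.}
A \emph{stack} $U=(U\up1,\dots,U\up M)$ consists of one square-integrable random vector per worker.
For stacks, define
\[
\ip UW:=\frac1M\sum_{i=1}^M\E\big\langle U\up i,W\up i\big\rangle,\qquad
\norm U^2:=\ip UU,\qquad
F(U):=\frac1M\sum_{i=1}^M\E f(U\up i),
\]
and let $\nabla F(U)$ be the stack with components $\nabla f(U\up i)$.
Let $P$ replace every component of a stack by the mean of all components.
This is an orthogonal projection, and $f$ is convex, so
\begin{equation}\label{eq:projection}
\norm{PU}\le\norm U,\qquad\norm{(I-P)U}\le\norm U,\qquad F(PU)\le F(U).
\end{equation}
Set $P_t=P$ if $t\in\Sync$, and $P_t=I$ otherwise.

Let $X_t$ be the stack of the iterates $\bx_t\up i$ \emph{before} any averaging at step $t$.
Let $Y_t$ and $G_t$ be the stacks of the query points $\bbx_t\up i$ and the estimators $\bd_t\up i$ \emph{after} it.
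They are square-integrable by induction, since $\E\norm{\nabla f(\bx;\bz)}^2\le L^2\norm\bx^2+\sigma^2$.
Let $V_t(U)$ be the sampling noise at step $t$, with components $\nabla f(U\up i;\B_t\up i)-\nabla f(U\up i)$, and put
\[
\Err_t:=t\big(G_t-\nabla F(Y_t)\big),\qquad Z_t:=tV_t(Y_t)-(t-1)V_t(Y_{t-1}).
\]
Then $Y_0=X_1$, $\Err_0=0$, and every step $t\ge1$ satisfies
\begin{align}
(t+1)Y_t&=2P_tX_t+(t-1)P_tY_{t-1},\label{eq:Y}\\
X_{t+1}&=P_tX_t-\eta t\nabla F(Y_t)-\eta\Err_t,\label{eq:X}\\
\Err_t&=P_t(\Err_{t-1}+Z_t).\label{eq:E}
\end{align}
The first two identities restate lines 3 and 7 of the algorithm.
For the third, multiplying lines 5 and 6 by $t$ gives $tG_t=P_t(\Err_{t-1}+Z_t+t\nabla F(Y_t))$.
Here $P_t\nabla F(Y_t)=\nabla F(Y_t)$, because the components of $Y_t$ coincide when $t\in\Sync$.

\paragraph{II. A Square-Root Potential.}
We measure progress by
\[
\Phi_t:=\sqrt{\norm{X_{t+1}}^2+\eta t(t+1)F(Y_t)},\qquad\text{so that}\quad\Phi_0=D_1 .
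\]
Without the error term in \eqref{eq:X}, this quantity would not increase.
Since it is the norm of a pair whose first entry is $X_{t+1}$, the error costs at most its own norm.

\begin{lemma}[Potential Growth]\label{lem:potential}
For every step $t$ with $\eta t\le1/L$,
\[
\Phi_t\le\Phi_{t-1}+\eta\norm{\Err_t}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:potential}, uses no property of $\Err_t$.

\paragraph{III. Counting Variance per Sample.}
Suppose that the iterates have norm at most $\rho$.
A local step then moves the query points by $\mathcal{O}(\rho/t)$.
A synchronization step also undoes the drift of one round, and moves them by $\mathcal{O}(\rho\Ka/t)$.
In both cases the movement is $\mathcal{O}(\rho b_t/t)$, which leads to $\norm{Z_t}^2\le(\sigma+4\sigma_L\rho)^2\,b_t$.
Adding up the batch sizes gives the following bound, proved in Appendix~\ref{app:noise}.

\begin{lemma}[Estimator Error]\label{lem:noise}
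If $\norm{X_s}\le\rho$ for $s=1,\dots,t$, then
\[
\norm{\Err_t}\le(\sigma+4\sigma_L\rho)\sqrt{\Kl+\frac{2t}{M}} .
\]
\end{lemma}

\begin{remark}
The two lemmas can be applied in turn.
The values $\Phi_0,\dots,\Phi_{t-1}$ control $X_1,\dots,X_t$.
These control $\Err_t$ by Lemma~\ref{lem:noise}, and hence $\Phi_t$ by Lemma~\ref{lem:potential}.
Appendix~\ref{app:loss} runs this induction with the fixed radius $\rho=2D_1$ and obtains the main theorem.
\end{remark}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~1, run Algorithm~\ref{alg:mixvr} with the parameters \eqref{eq:parameters}.
Let $\Delta_T:=\E f(\bbx_T)-f(\bxs)$ and $\nu:=(\sigma+8\sigma_LD_1)\sqrt{\Kl+2T/M}$.
Every stepsize $0<\eta\le\min\{\frac1{LT},\frac{D_1}{\nu T}\}$ gives
\begin{equation}\label{eq:general}
\Delta_T\le\frac{D_1^2}{\eta T^2}+\frac{3\nu D_1}{T}.
\end{equation}
In particular, the stepsize of \citet{dahan2026},
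\begin{equation}\label{eq:stepsize}
\eta=\min\left\{\frac1{8LT},\ \frac{D_1}{T\sqrt{2\sigma^2+64\sigma_L^2D_1^2}\sqrt{4\Kl+5T/M}}\right\},
\end{equation}
lies in this range and gives
\[
\Delta_T\le\frac{16LD_1^2}{KR}+\frac{16\,\tsigma D_1}{K^{1/2}R}+\frac{18\,\tsigma D_1}{\sqrt{MKR}},
\]
where $\tsigma:=\sqrt{\sigma^2+32\sigma_L^2D_1^2}=\Theta(\sigma+\sigma_LD_1)$.
\end{theorem}

\begin{remark}
The last display is the main theorem of \citet{dahan2026}, with explicit constants.
It comes from the bound \eqref{eq:explicit} below, which agrees with the corresponding bound in their proof, except that the coefficient of $LD_1^2/T$ is $8$ rather than $16$.
\end{remark}

\section{Conclusions and Future Work}
The guarantee of Local MixVR follows from two facts: the square root of the potential grows by at most the error in the update, and bounded iterates make every sample contribute a bounded amount of variance.
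The first fact holds for any gradient estimator and any fixed synchronization schedule, so changing either requires only a new version of Lemma~\ref{lem:noise}.
A natural next step is to look for such versions under compressed communication or heterogeneous data.

\appendix

\section{Potential Bound}\label{app:potential}
We first recall a textbook inequality.
For $\bg=\nabla f(\bx)$, convexity at $\bx$ and smoothness at the minimizer $\mathbf 0$ give
$f(\bx)+\ip\bg{\bg/L-\bx}\le f(\bg/L)\le\norm\bg^2/(2L)$.
Rearranging, and averaging over workers and samples, we get for every stack $U$
\begin{equation}\label{eq:smooth}
2\ip{\nabla F(U)}U\ge2F(U)+\tfrac1L\norm{\nabla F(U)}^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Write $H=\nabla F(Y_t)$.
By \eqref{eq:Y}, $2P_tX_t=2Y_t+(t-1)(Y_t-P_tY_{t-1})$.
Take the inner product with $H$, and apply \eqref{eq:smooth} to the first term and convexity to the second:
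\begin{align*}
2\ip H{P_tX_t}
&\ge2F(Y_t)+\tfrac1L\norm H^2+(t-1)\big(F(Y_t)-F(P_tY_{t-1})\big)\\
&\ge(t+1)F(Y_t)-(t-1)F(Y_{t-1})+\eta t\norm H^2 .
\end{align*}
The second line uses \eqref{eq:projection} and $\eta t\le1/L$.
Let $W=P_tX_t-\eta tH$ be the exact step, and let $c=\sqrt{\eta t(t+1)F(Y_t)}$.
Expanding $\norm W^2$ and inserting the last bound gives
\[
\norm W^2+c^2\le\norm{P_tX_t}^2+\eta t(t-1)F(Y_{t-1})\le\Phi_{t-1}^2 .
\]
By \eqref{eq:X}, $\Phi_t$ is the norm of the pair $(W,c)-(\eta\Err_t,0)$, so the triangle inequality gives $\Phi_t\le\Phi_{t-1}+\eta\norm{\Err_t}$.
\end{proof}

\section{Error Bound}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
\textbf{Step 1: movement of the query points.}
We show that
\begin{equation}\label{eq:move}
(s-1)\norm{Y_s-Y_{s-1}}\le4\rho b_s\qquad\text{for }1\le s\le t .
\end{equation}
By \eqref{eq:Y}, $Y_s$ is a convex combination of $P_sX_s$ and $P_sY_{s-1}$, so $\norm{Y_s}\le\rho$ by induction.
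The same identity can be written as
\[
(s-1)(Y_s-Y_{s-1})=2(P_sX_s-Y_s)-(s-1)(I-P_s)Y_{s-1}.
\]
The first term on the right has norm at most $4\rho$.
The second vanishes unless $s\in\Sync$, in which case its norm is $q_{s-1}$, where $q_u:=u\norm{(I-P)Y_u}$.
Applying $I-P$ to \eqref{eq:Y} shows that $q_u\le q_{u-1}+2\rho$ for $1\le u\le t$.
For $s\in\Sync$, let $s_0=s-\Kl-1$, which is the previous synchronization step or $0$.
All workers hold the same query point at times $s_0$ and $s_0+1$, and $s-\Ka$ is one of these two times.
Thus $q_{s-\Ka}=0$ and $q_{s-1}\le2\rho(\Ka-1)=2\rho(b_s-1)$, which proves \eqref{eq:move}.

\medskip\noindent
\textbf{Step 2: counting samples.}
The samples drawn before step $s$ determine $Y_s$ and $Y_{s-1}$.
Given those samples, the components of $Z_s$ are independent, and each is a mean of $b_s$ independent centered terms.
Hence $\norm{PZ_s}^2=\norm{Z_s}^2/M$, and \eqref{eq:variance}, \eqref{eq:sigmal} and \eqref{eq:move} give
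\[
\norm{Z_s}\le\norm{V_s(Y_s)}+(s-1)\norm{V_s(Y_s)-V_s(Y_{s-1})}
\le\frac{\sigma+4\sigma_L\rho b_s}{\sqrt{b_s}}\le(\sigma+4\sigma_L\rho)\sqrt{b_s}.
\]
Let $t_0\le t$ be the last synchronization step, or $0$ if there is none.
Since $P^2=P$, unrolling \eqref{eq:E} gives
$\Err_t=\sum_{s\le t_0}PZ_s+\sum_{t_0<s\le t}Z_s$.
The summands are martingale differences, and are therefore orthogonal:
\[
\norm{\Err_t}^2\le(\sigma+4\sigma_L\rho)^2\Bigg(\frac1M\sum_{s\le t_0}b_s+\sum_{t_0<s\le t}b_s\Bigg).
\]
A full round has $\Kl+1$ steps and uses $K\le2(\Kl+1)$ samples per worker, so the first sum is at most $2t$.
The second sum equals $t-t_0\le\Kl$.
\end{proof}

\section{Loss Bound}\label{app:loss}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that $\Phi_t\le D_1+\eta t\nu$ for $0\le t\le T$.
This holds for $t=0$.
If it holds up to $t-1$, then $\norm{X_s}\le\Phi_{s-1}\le2D_1$ for all $1\le s\le t$, because $\eta T\nu\le D_1$.
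Lemma~\ref{lem:noise} gives $\norm{\Err_t}\le\nu$, and Lemma~\ref{lem:potential} gives the claim for $t$.

Every component of $Y_T$ equals $\bbx_T$.
Using $\eta T\nu\le D_1$ once more, we obtain \eqref{eq:general}:
\[
\Delta_T=F(Y_T)\le\frac{\Phi_T^2}{\eta T^2}\le\frac{(D_1+\eta T\nu)^2}{\eta T^2}\le\frac{D_1^2}{\eta T^2}+\frac{3\nu D_1}T .
\]

The stepsize \eqref{eq:stepsize} equals $\min\{\frac1{8LT},\frac{D_1}{\bar\nu T}\}$, where $\bar\nu:=\tsigma\sqrt{8\Kl+10T/M}$.
Since $(\sigma+8\sigma_LD_1)^2\le4\tsigma^2$, we have $\nu\le\bar\nu$, so this stepsize lies in the stated range.
Substituting $1/\eta\le8LT+\bar\nu T/D_1$ into \eqref{eq:general} yields
\begin{equation}\label{eq:explicit}
\Delta_T\le\frac{8LD_1^2}T+\frac{4\bar\nu D_1}T .
\end{equation}
Finally, $T\ge KR/2$ and $\Kl\le K/2$ give
\[
\frac{\bar\nu}T\le\tsigma\left(\frac{\sqrt{8\Kl}}T+\sqrt{\frac{10}{MT}}\right)\le\frac{4\tsigma}{K^{1/2}R}+\frac{\sqrt{20}\,\tsigma}{\sqrt{MKR}},
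\]
and the stated bound follows from $8/T\le16/(KR)$ and $4\sqrt{20}\le18$.
\end{proof}

\end{document}
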